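# A Square Root Law for Simplicial Approximation of Lagrangean Duals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fisher and Shapiro proposed solving the Lagrangean dual of a discrete optimization problem by Scarf's algorithm, with subgradients as labels. We determine the number of pivots for a fixed number $m\ge3$ of multipliers on a regular grid with $N$ subdivisions. The worst case is of order $N^m$. If the right hand side is drawn from a cube whose side is a fixed fraction of the range of the constraint values, the worst expected number is of order $N^{m/2}$. With Eaves's continuous refinement of the grid, the two orders become $N^{m-1}$ (excluding finitely many right hand sides for each problem) and $N^{(m-1)/2}$. All four bounds are attained, by problems which depend on $N$.

## 1. Introduction

This paper determines how long a simplicial search can take on the dual of a discrete optimization problem. The primal problem is: Find

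$$v(b)=\min\{f(x)\mid g(x)\le b,\ x\in X\},\tag{1.1}$$

where $X$ is finite, $f$ is real valued and $g$ has values in $R^m$. Its Lagrangean function is

$$L(u)=-ub+\min_{x\in X}\{f(x)+ug(x)\}.$$

With a bound on the multipliers, the dual problem is

$$\max\Big\{L(u)\ \Big|\ u\ge0,\ \sum_{i=1}^m u_i\le U\Big\}.\tag{1.2}$$

Fisher and Shapiro [7; section 6] attack (1.2) by labeling the points of a grid with subgradients of $L$ and applying the algorithm of Scarf [15] and Hansen and Scarf [9]. They prove convergence as the mesh goes to zero, and they recommend the grid refinement of Eaves [5]. They do not count pivots.

A grid of mesh $U/N$ has on the order of $N^m$ primitive sets. The labels here are special, since they come from a concave function, and it is natural to ask whether this shortens the search. For Scarf's algorithm it does not in the worst case, but it does once $b$ is perturbed.

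We say that the problem has *spread at most* $\rho$ if $\|g(x)-g(\tilde x)\|\le\rho$ for all $x,\tilde x\in X$, where $\|\cdot\|$ is the maximum norm. We say that $b$ is *random* if it is uniform on a translate of the unit cube, with the problem and the cube chosen in advance. By scaling, $1/\rho$ is the relative size of the perturbation. This is a smoothed analysis in the sense of Spielman and Teng [16], in which only $m$ numbers are perturbed. For fixed $m\ge3$, the exact orders over all problems are as follows.

| | worst $b$ | expectation for random $b$, with $\rho$ fixed |
|---|---|---|
| Scarf's algorithm | $N^m$ | $N^{m/2}$ |
| continuous refinement | $N^{m-1}$, for $b\notin g(X)$ | $N^{(m-1)/2}$ |

In each row the perturbation replaces the number of pivots by its square root. For $1\le\rho\le N$ we also find the dependence on $\rho$. It is exact for refinement, and exact up to a factor $\log^2(2\rho)$ for Scarf's algorithm when $m\ge4$.

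Earlier pivot counts concern affine or smooth maps. Todd [17] showed that piecewise linear homotopy algorithms can be exponential in the dimension on affine maps. Saigal [14] gave a bound for positive definite linear systems. Renegar [13], using the directional densities studied by Todd and by Eaves and Yorke [6], bounded the expected number of pivots per unit length of a smooth curve, provided the mesh is small relative to the regularity of the map. Attias, Dagan, Daskalakis, Yao and Zampetakis [1] give a smoothed analysis of fixed point computation and path following for smooth maps. For general maps there are the lower bounds of Hirsch, Papadimitriou and Vavasis [10]. The subgradients of $L$ are discontinuous, and our bounds are uniform in the size of $X$. We know of no earlier uniform bound for this setting better than the number of primitive sets.

The closest geometric result is that of Carlier, Delalande and Mérigot [3], who bound the number of small balls needed to cover the places where the subgradient of a convex function jumps. We count only the cells whose subgradients surround a random vector. The square root scale is familiar from the approximation of convex bodies (Dudley [4]). Our results concern simplicial methods and not the complexity of (1.2) itself, which the ellipsoid method solves with logarithmic dependence on the accuracy [8].

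Section 2 describes the searches and states the theorems. Section 3 develops three properties of nearly optimal dual solutions. These give the upper bounds in section 4. Section 5 constructs the problems which attain them.

## 2. Simplicial Search Paths for Dual Problem

Multiplying $f$ by $N/U$, we may assume $U=N$. Let

$$t(u)=\sum_{i=1}^m u_i,\qquad u_0=N-t(u),\qquad S_N=\{u\ge0\mid t(u)\le N\}.$$

The grid consists of the integer points of $S_N$. We write $e_i$ for the unit vectors and $e$ for their sum. The set $\partial L(u)$ of subgradients is the convex hull of the vectors $g(x)-b$ for which $x$ attains the minimum in $L(u)$.

We isolate the features of the algorithms which matter, so that the results will not depend on the triangulation or on the treatment of ties. Fix $m\ge3$ and a positive integer $D$. All constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $m$ and $D$.

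A *cell* is a nonempty set $\sigma$ of grid points of diameter at most $D$. Let

$$\Gamma(\sigma)=\operatorname{conv}\bigcup_{u\in\sigma}\partial L(u),\qquad Z(\sigma)=\{i\in\{0,\dots,m\}\mid \min_{u\in\sigma}u_i\le D\}.$$

The diameter $d(\sigma)$ of $\Gamma(\sigma)$ is independent of $b$ and is at most $\rho$. The cell is *interior* if $Z(\sigma)$ is empty. It is *admissible* if there are $\gamma\in\Gamma(\sigma)$ and $\theta\ge0$ such that

$$\gamma_i\le\theta\quad(i=1,\dots,m),\qquad\text{with equality for } i\notin Z(\sigma).\tag{2.1}$$

It is *terminal* if (2.1) holds with $\theta=0$ or $0\in Z(\sigma)$. These are the approximate optimality conditions of [7]. For each admissible cell we fix a pair $\gamma,\theta$, choosing one which exhibits it as terminal when possible.

A *Scarf path* is a finite sequence of admissible cells in which consecutive cells intersect and no cell occurs more than $D$ times. Its first cell has $Z(\sigma)\supseteq\{1,\dots,m\}$, and its last cell is terminal. The *length* of a path is its number of terms.

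Let us verify that the algorithm of [7], run on the regular grid with ties and degeneracy resolved lexicographically, traces a Scarf path when $D$ is large enough in terms of $m$. A primitive set consists of a set $\sigma$ of grid points and some slack vectors. For $i=0,\dots,m$, put $a_i=0$ if slack $i$ is present and $a_i=\min_\sigma u_i$ otherwise. No grid point exceeds $a$ in every coordinate, so $\sum a_i\ge N-m$. Hence $0\le u_i-a_i\le m$ on $\sigma$. Thus $\sigma$ is a cell, and $Z(\sigma)$ contains the indices of the slacks present.

The algorithm maintains a non-negative basic solution of

$$s_0+\sum_k\lambda_k=1,\qquad s_i+\sum_k\lambda_k\gamma^k_i=s_0\quad(i=1,\dots,m),$$

which uses only $s_0$ and the columns of the primitive set. Here the $\gamma^k$ are the subgradient labels. After the first pivot $\sum\lambda_k>0$, and division by this sum gives (2.1). The algorithm starts with slacks $1,\dots,m$ present. It stops when $s_0$ leaves the basis or slack $0$ enters the primitive set. Consecutive primitive sets share a grid point. Finally, no pair of a primitive set and a basis recurs, and the number of pairs with a given $\sigma$ is bounded in terms of $m$.

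For refinement, let $N=2^J$. A *cell of level $j$* is a set $2^j\sigma$, where $\sigma$ is a cell in $S_{N/2^j}$. It is called terminal or interior if $\sigma$ is so for the problem with $f$ replaced by $2^{-j}f$. A *refinement path* is a finite sequence of terminal cells which starts at level $J$ and ends at level $0$. Consecutive cells intersect and differ in level by at most one, and no cell occurs more than $D$ times at a given level.

This describes Eaves's homotopy [5] applied to the optimality conditions of (1.2). One triangulates $S_N\times[0,J]$ so that the vertices of each simplex between heights $j$ and $j+1$ project to a cell of level $j$. One then interpolates the subgradients linearly and follows, from top to bottom, the curve on which the interpolant satisfies the optimality conditions.

In the following theorems, the lower bounds hold for all sufficiently large $N$, with $N$ a power of two in the case of refinement.

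**Theorem 2.1.** (i) Every Scarf path has length $O(N^m)$. There is a problem for which every Scarf path has length $\Omega(N^m)$.

(ii) If $b\notin g(X)$, every refinement path has length $O(N^{m-1})$. There is a problem with $b\notin g(X)$ for which every refinement path has length $\Omega(N^{m-1})$.

**Theorem 2.2.** Let $1\le\rho\le N$. For every problem of spread at most $\rho$ with random $b$, the expected length of the longest Scarf path is

$$O\big(N^{m/2}\rho^{\mu}\log^2(2\rho)\big),\qquad \mu=\max\{3/4,\ (m-2)/2\}.$$

There is such a problem for which, with probability $\Omega(1)$, every Scarf path has length $\Omega(N^{m/2}\rho^{(m-2)/2})$.

**Theorem 2.3.** Let $1\le\rho\le N$. For every problem of spread at most $\rho$ with random $b$, the expected length of the longest refinement path is $O((N\rho)^{(m-1)/2})$. There is such a problem for which, with probability $\Omega(1)$, every refinement path has length $\Omega((N\rho)^{(m-1)/2})$.

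## 3. Properties of Nearly Optimal Dual Solutions

A *slice* is a subset of $S_N$ of the form $\{t(u)=\text{constant}\}$. A point is *$\epsilon$-optimal* in a set if its value of $L$ is within $\epsilon$ of the maximum over that set. Our first lemma passes from approximate optimality conditions to approximately optimal values.

**Lemma 3.1.** Suppose that $N>2D(m+1)$, that the spread is at most $\rho$, and that $\sigma$ is admissible.

(i) If $\sigma$ is interior, then for all $u\in\sigma$ and all $v$,

$$L(v)-\theta t(v)\le L(u)-\theta t(u)+mD\,d(\sigma).$$

(ii) There is a grid point $\bar u$ within distance $O(1)$ of $\sigma$, with $\bar u_i=0$ for $i\in Z(\sigma)$, which is $O(\rho)$-optimal in its slice. If $\sigma$ is terminal, $\bar u$ is $O(\rho)$-optimal in $S_N$.

*Proof:* For any points $u,\bar u$ and subgradients $\delta\in\partial L(u)$, $\bar\delta\in\partial L(\bar u)$, we have

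$$L(v)\le L(u)+\delta(v-u)\le L(\bar u)+\delta(v-\bar u)+(\bar\delta-\delta)(u-\bar u).\tag{3.1}$$

Average this over the convex combination which represents $\gamma$. If $\sigma$ is interior, then $\gamma=\theta e$, and taking $\bar u\in\sigma$ gives (i).

For (ii), take any point of $\sigma$. Its coordinates with indices in $Z(\sigma)$ are at most $2D$, so $Z(\sigma)\ne\{0,\dots,m\}$. Form $\bar u$ by setting these coordinates to zero and adding their sum to one of the others. By (2.1), $(\gamma-\theta e)(v-\bar u)\le0$ for $v\ge0$. The average of (3.1) therefore gives

$$L(v)\le L(\bar u)+\theta\,(t(v)-t(\bar u))+O(\rho).$$

The middle term vanishes on the slice of $\bar u$. If $\sigma$ is terminal, then $\theta=0$ or $t(\bar u)=N$, and the term is non-positive on $S_N$. ∎

We next show that nearly optimal sets are small on the average. Let $k\le m$, and let $F$ be a closed proper convex function on $R^k$ which is $+\infty$ outside $[0,N]^k$. For $c$ uniform on a translate of the unit cube, put

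$$K(c)=\{u\mid F(u)+cu\le\min_v\,(F(v)+cv)+\epsilon\}.$$

Let $R=D+1$ and $C_k=[-R,R]^k$. The proof of the next lemma combines the argument of Brøndsted and Rockafellar [2] with Minty's parametrization of a monotone graph [12].

**Lemma 3.2.** The expected number of integer points in $K(c)+C_k$ is $O((1+N\epsilon)^{k/2})$.

*Proof:* Let $|\cdot|$ be the Euclidean norm, and let $p(z)$ minimize $F(v)+|v-z|^2/(2N)$. The map $p$ is nonexpansive, and $(z-p(z))/N$ is a subgradient of $F$ at $p(z)$. For $u\in K(c)$, put $z=u-Nc$ and $p=p(z)$. Adding the inequalities

$$F(u)\ge F(p)+(z-p)(u-p)/N,\qquad F(p)\ge F(u)+c(u-p)-\epsilon$$

gives $|u-p|^2\le N\epsilon$. Consequently every $u$ in $K(c)+[-R-1,R+1]^k$ satisfies

$$|u-p(u-Nc)|\le r,\qquad r=\sqrt{N\epsilon}+2(R+1)\sqrt k .$$

The volume of this set bounds the number of integer points in question. Its expected volume is an integral over pairs $(u,c)$. Replace the variable $c$ by $z=u-Nc$, so that $dc=N^{-k}dz$. The point $z$ ranges over a cube of side $O(N)$, and for each $z$ the point $u$ lies in a ball of radius $r$. The integral is therefore $O(r^k)$. ∎

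We say that an integer point $u$ *borders* a set $K\subseteq R^k$ if $u+C_k$ meets $K$ but is not contained in it. Counting only such points saves one dimension.

**Lemma 3.3.** Let $k\ge2$. There is a function $Y(c)$ such that every closed convex subset of $K(c)$ is bordered by at most $Y(c)$ points, and

$$Y(c)=O(N^{k-1})\ \text{ for all } c,\qquad E\,Y=O((1+N\epsilon)^{(k-1)/2}).$$

*Proof:* Suppose $u$ borders a closed convex set $K\subseteq K(c)$. Then $u\in K+C_k$. If all the points $u\pm2kRe_i$ belonged to $K+C_k$, this set would contain $u+2C_k$. Comparison of support functions would then give $K\supseteq u+C_k$, which is false. So one of these points lies outside $K+C_k$.

On each line parallel to $e_i$, at most $4kR$ integer points $u$ of $K+C_k$ have one of $u\pm2kRe_i$ outside that set. Writing $\pi_i$ for the projection which deletes coordinate $i$, we may therefore take

$$Y(c)=4kR\sum_{i=1}^k\#\{\text{integer points of }\pi_iK(c)+C_{k-1}\}.$$

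The first bound is clear. For fixed $c_i$, the set $\pi_iK(c)$ has the form treated in lemma 3.2, for the function $\min_{u_i}(F(u)+c_iu_i)$ of $k-1$ variables. This gives the second bound. ∎

Lemma 3.3 applies with $k=m$ and $c=b$ to the $\epsilon$-optimal set of $S_N$. It also applies on slices. For a point $u$ and a gradient vector $\gamma$, write

$$u'=(u_1,\dots,u_{m-1}),\qquad\gamma'=(\gamma_1-\gamma_m,\dots,\gamma_{m-1}-\gamma_m),$$

so that $\gamma u=\gamma_mt(u)+\gamma'u'$. Given $b_m$, the vector $b'$ is uniform on a unit cube. Hence the lemma applies with $k=m-1$ on each fixed slice, in the coordinates $u'$.

## 4. Upper Bounds on Length of Search

We bound the number of all cells which a path could use. Each such cell will be placed within distance $O(1)$ of a point bordering a nearly optimal convex set. Since only $O(1)$ cells lie that close to a given point, it suffices to count the points. The bounds are trivial for $N\le2D(m+1)$, so we assume that $N$ is larger.

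**Lemma 4.1.** If $b\notin g(X)$, there are $O(N^{m-1})$ terminal cells. If the spread is at most $\rho$, where $\rho\ge1$, and $b$ is random, their expected number is $O((N\rho)^{(m-1)/2})$.

*Proof:* A random $b$ lies outside $g(X)$ almost surely, so assume $b\notin g(X)$. Let $K$ be the $C\rho$-optimal set of $S_N$, with $C$ a large constant. If a terminal cell is not interior, the point $\bar u$ of lemma 3.1 lies in $K$ and on the boundary of $S_N$. It therefore borders $K$.

Let $\sigma$ be terminal and interior. Then $\sigma\subseteq K$ by lemma 3.1(i). Moreover, some convex combination $\sum\lambda_k\gamma^k$ of subgradients at points $u^k\in\sigma$ is zero. For every $z$,

$$\sum\lambda_kL(u^k+z)\le\sum\lambda_kL(u^k).$$

Let $w_*$ be the supremum, over all translates of $[0,D]^m$, of the minimum of $L$ on the translate. Every such cube contains a translate of $\sigma$. Hence some $u\in\sigma$ belongs to $K_*=K\cap\{L\ge w_*\}$, a convex set which does not depend on $\sigma$.

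Suppose $u+C_m\subseteq K_*$. Then $L\ge w_*$ on this cube, with equality somewhere in the concentric cube of side $D$. A concave function which attains its minimum at an interior point is constant. Thus $L$ is constant on $u+C_m$, which forces $g(x)=b$ for some $x$. This is excluded, so $u$ borders $K_*$. Lemma 3.3, applied to $K$ and $K_*$, completes the proof. ∎

Applying the lemma with $N/2^j$ in place of $N$ and summing over $j$ proves the upper bounds in theorems 2.1(ii) and 2.3. The upper bound in theorem 2.1(i) holds because there are only $O(N^m)$ cells.

For Scarf paths we must deal with the additional parameter $\theta$. We absorb it in a quadratic penalty on $t(u)$.

**Lemma 4.2.** Let $b$ be random. Let $I$ and $I'$ be intervals independent of $b$, of positive lengths $T$ and $V$, and put $q=V/T$. The expected number of interior admissible cells satisfying

$$t(\sigma)\subseteq I,\qquad\theta\in I',\qquad\epsilon/2<\max\{d(\sigma),q\}\le\epsilon$$

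is $O\big((1+\sqrt{TV/\epsilon})(1+N\epsilon)^{(m-1)/2}\big)$.

*Proof:* Put $\kappa=mD+1$ and $\Delta=\sqrt{\epsilon/q}$. For real $s$, let

$$H_s(v)=-L(v)+\tfrac q2\,(t(v)-s)^2+\text{constant},$$

with the constant chosen so that the minimum over $S_N$ is zero.

Take a cell of the stated kind and a point $u$ in it. Choose an integer multiple $s$ of $\Delta$ within $\Delta$ of $t(u)-\theta/q$. The latter number lies in a fixed interval of length $2T$, so $s$ belongs to a fixed set of $O(1+\sqrt{TV/\epsilon})$ values. Up to an additive constant,

$$H_s(v)=\big[-L(v)+\theta t(v)\big]+\tfrac q2\,(t(v)-s-\theta/q)^2.$$

Lemma 3.1(i) now gives $H_s(u)\le mD\epsilon+q\Delta^2/2\le\kappa\epsilon$.

Let $\omega$ be the difference between the maximum and the minimum of $H_s$ on $u+C_m$. The second difference of $H_s$ at $u$ in direction $e_1$ is at least $q$, so $q\le2\omega$. For $v\in\sigma$ and $\delta\in\partial L(v)$, the vector $-\delta+q(t(v)-s)e$ is a subgradient of $H_s$ at $v$. Its norm is at most $\omega$, because all the points $v\pm e_i$ lie in $u+C_m$. Hence

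$$d(\sigma)\le2\omega+mDq\le2\kappa\omega .$$

Together these bounds give $\omega>\epsilon/(4\kappa)$.

It follows that $u$ borders one of the sets

$$\{v\in S_N\mid H_s(v)\le l\epsilon/(4\kappa)\},\qquad l=0,1,\dots,4\kappa^2.$$

Indeed, if $u+C_m\not\subseteq S_N$, we take the last set. Otherwise we take the first set which meets $u+C_m$. For each $s$, lemma 3.3 applies to these sets, with $\kappa\epsilon$ in place of $\epsilon$. ∎

*Proof of the upper bound in theorem 2.2:* We bound the expected number of admissible cells.

First consider cells which are not interior. Those with $0\in Z(\sigma)$ are terminal and are counted by lemma 4.1. For the others, the point $\bar u$ of lemma 3.1 lies on the relative boundary of its slice and is $O(\rho)$-optimal there. We count these points by lemma 3.3 on each of the $N+1$ integer slices. Since $\rho\le N$, both contributions are $O(N(N\rho)^{(m-2)/2})$.

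Now classify the interior admissible cells by the power of two $\epsilon$ for which

$$\epsilon/2<\max\{d(\sigma),\rho/N\}\le\epsilon .$$

Thus $\rho/N\le\epsilon<2\rho$. Let $n_\epsilon$ be the expected size of the class. For an interior cell $\theta=\gamma_m$, and all possible values of $\gamma_m$ lie in a fixed interval of length $2\rho$. Lemma 4.2 with $T=2N$ and $V=2\rho$ gives

$$n_\epsilon=O\big(\sqrt\rho\;N(N\epsilon)^{(m-2)/2}\big).\tag{4.1}$$

Since $m\ge3$, these bounds form a geometric series with sum $O(N^{m/2}\rho^{(m-1)/2})$. This proves the result for fixed $\rho$. To obtain the stated power of $\rho$, we show that for $\epsilon\ge2$,

$$n_\epsilon=O\big((\rho/\epsilon)\log(2\rho)\;N(N\epsilon)^{(m-2)/2}\big).\tag{4.2}$$

In such a class $d(\sigma)>\epsilon/2$. Let $a(\sigma)$ be the maximum of $\|\delta'\|$ over $\delta\in\Gamma(\sigma)$. Since $\theta e\in\Gamma(\sigma)$, we have $a(\sigma)\le2\epsilon$. Subdivide the class by the power of two $\alpha$ with $\alpha/2<\max\{a(\sigma),1\}\le\alpha$. There are $O(\log(2\rho))$ subclasses.

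We claim that each subclass is covered by $O(\rho/\epsilon)$ *windows* independent of $b$. A window consists of an interval of length $O(\alpha N/\epsilon)$ containing $t(\sigma)$ and an interval of length $O(\epsilon)$ containing $\theta$. The claim is immediate if $\alpha\ge\epsilon/24$, so suppose $\alpha<\epsilon/24$.

Fix $b^0$ in the cube, and let $\Gamma^0(\sigma)$ be the set $\Gamma(\sigma)$ computed with $b^0$. For a cell of the subclass, $\|\delta'\|\le\alpha+2\le3\alpha$ on $\Gamma^0(\sigma)$. The range of $\delta_m$ on $\Gamma^0(\sigma)$ therefore has length at least $d(\sigma)-6\alpha>\epsilon/4$. It contains $[j\epsilon/8,(j+1)\epsilon/8]$ for one of $O(\rho/\epsilon)$ integers $j$, and then $\theta$ is within $O(\epsilon)$ of $j\epsilon/8$.

For given $j$, consider all cells for which $\|\delta'\|\le3\alpha$ on $\Gamma^0$ and the range of $\delta_m$ contains this interval. This family is independent of $b$. From any two of its members choose points $u,\tilde u$ and subgradients $\delta,\tilde\delta$ at them with $\delta_m-\tilde\delta_m\ge\epsilon/8$. Concavity gives $(\delta-\tilde\delta)(u-\tilde u)\le0$, whence

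$$(\delta_m-\tilde\delta_m)\,(t(u)-t(\tilde u))\le6m\alpha N.$$

The two cells can be interchanged, and $\alpha N/\epsilon\ge1/2$. So $t$ varies by $O(\alpha N/\epsilon)$ over the family, and the claim follows.

It remains to show that each window contributes $O(N(N\epsilon)^{(m-2)/2})$ to $n_\epsilon$.

*Case one: $\alpha=1$.* Enlarge the intervals to lengths $T=C_1N/\epsilon$ and $V=C_2\epsilon$, with constants $C_1\ge2C_2$. Since $\epsilon<2N$, we have $q\le\epsilon$. Lemma 4.2 gives $O(\sqrt{N/\epsilon}\,(N\epsilon)^{(m-1)/2})$, as required.

*Case two: $\alpha\ge2$.* Some $u\in\sigma$ has a subgradient $\delta$ with $|\delta_i-\delta_m|>\alpha/2$ for some $i$. Hence $L$ drops by more than $\alpha/2$ on passing from $u$ to one of the points $u\pm(e_i-e_m)$. By lemma 3.1(i), $u$ is $mD\epsilon$-optimal in its slice. Let $l$ be the least non-negative integer for which $u$ is $(l\alpha/2)$-optimal there. Then $l=O(\epsilon/\alpha)$, and $u'$ borders the $(l\alpha/2)$-optimal set of the slice. By lemma 3.3, each slice contributes $O((\epsilon/\alpha)(N\epsilon)^{(m-2)/2})$. The window contains $O(\alpha N/\epsilon)$ integer slices, which gives the required bound.

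This proves (4.2). Use (4.1) for $\epsilon<2\sqrt\rho$ and (4.2) for the remaining $O(\log(2\rho))$ values of $\epsilon$. The total is

$$O\big(N^{m/2}(\rho^{m/4}+\rho^{(m-2)/2})\log^2(2\rho)\big),$$

and $\max\{m/4,(m-2)/2\}=\mu$. ∎

## 5. Examples of Dual Problems with Long Search Paths

The examples are obtained from smooth functions. Let $\Phi$ be convex and differentiable on an open convex neighborhood of $S_N$. Take $X$ to be the grid, and put

$$g(x)=-\nabla\Phi(x),\qquad f(x)=x\nabla\Phi(x)-\Phi(x).\tag{5.1}$$

The functions $-f(x)-ug(x)$ are tangent planes of $\Phi$. Hence $L(u)\ge-\Phi(u)-bu$ on $S_N$, with equality at grid points. Any of these planes which touches $\Phi$ at $u$ has gradient $\nabla\Phi(u)$. So at a grid point the only subgradient of $L$ is $-\nabla\Phi(u)-b$. The vector $\gamma$ of an admissible cell is therefore $-\langle\nabla\Phi\rangle-b$, where $\langle\cdot\rangle$ denotes a weighted average over the cell.

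We fix the following constants. Let $B=mD+1$, let $M=2^\nu\ge B^m$, and let $Q=mMD$. Let $p_0,\dots,p_{m-2}$ be distinct primes greater than $4Q$, with product $P$. For an integer $z$, let $\chi_i(z)=1$ if the residue of $z$ modulo $p_i$ lies in $(0,p_i/2)$, and let $\chi_i(z)=0$ otherwise.

Choose a point $u^*$ with coordinates divisible by $M$, within distance $M$ of the barycenter of $S_N$. We use the coordinates

$$z_0=t(u-u^*),\qquad z_i=u_i-u_i^*\quad(i=1,\dots,m-1).$$

Each of them varies by at most $Q$ on a cell of level at most $\nu$. A *chain* is a sequence of such cells in which consecutive cells intersect. Its *$i$-span* is the difference between the largest and smallest values of $z_i$ on its cells.

The next lemma uses nested oscillations, in the spirit of Klee and Minty [11].

**Lemma 5.1.** Let $1\le n\le m-1$. Suppose there are numbers $h,\zeta_1,\dots,\zeta_n$ such that every cell of a chain has a weighted average satisfying

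$$\langle z_i+h\chi_{i-1}(z_{i-1})\rangle=\zeta_i,\qquad i=1,\dots,n.\tag{5.2}$$

If the $0$-span is at least $\ell$, and $\ell$ and $h$ exceed a suitable constant, then the chain has length $\Omega(\ell h^n)$.

*Proof:* Consider a subchain whose $(i-1)$-span $s$ is large, and put $p=p_{i-1}$. Cut it into consecutive pieces, closing each piece as soon as its $(i-1)$-span reaches $p$. Each piece has span at most $p+Q$, and consecutive pieces intersect. So there are at least $s/(p+Q)-1$ closed pieces.

In a closed piece, the intervals spanned by $z_{i-1}$ on the cells cover an interval of length $p$. They therefore contain numbers congruent to $p/4$ and to $3p/4$ modulo $p$. Since $Q<p/4$, the function $\chi_{i-1}$ is identically one on some cell and identically zero on another. By (5.2), the piece has $i$-span at least $h$.

Applying this for $i=1,\dots,n$ gives $\Omega(\ell h^{n-1})$ non-overlapping subchains of $n$-span at least $h$. Each has at least $h/Q$ terms. ∎

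### 5.1 A Fixed Right Hand Side

*Proof of the lower bound in theorem 2.1(i):* Take $b=0$ and $h=N/(2m+2)$. Extend each $\chi_i$ to a smooth periodic function with values in $[0,1]$ which is constant near every integer. Put

$$\phi_0=z_0,\qquad\phi_i=z_i+h\chi_{i-1}(z_{i-1})\quad(1\le i\le m-1),\qquad\Phi=\tfrac12\sum_{i=0}^{m-1}\delta^i\phi_i^2,$$

where $0<\delta<1$. The Hessian form of $\Phi$ is

$$\sum_{i\ge0}\delta^i(d\phi_i)^2+\sum_{i\ge1}\delta^i\phi_i\,h\chi_{i-1}''(z_{i-1})\,(dz_{i-1})^2 .$$

The form $dz_{i-1}$ is a combination of $d\phi_0,\dots,d\phi_{i-1}$, with coefficients bounded independently of $\delta$. On a bounded convex neighborhood of $S_N$, the second sum is therefore at most $C(N)\delta$ times the first in absolute value. Choose $\delta$ so small that $\Phi$ is convex there, and define the problem by (5.1).

At grid points $\partial\Phi/\partial z_i=\delta^i\phi_i$. Hence an admissible cell satisfies

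$$\langle z_0\rangle=-\gamma_m,\qquad\delta^i\langle\phi_i\rangle=\gamma_m-\gamma_i\quad(1\le i\le m-1).\tag{5.3}$$

The first cell of a Scarf path has $z_0<-h$. The last cell contains a point with $z_0\ge0$, since either $0\in Z(\sigma)$ or $\gamma_m\le0$. So the path contains a chain of $0$-span at least $h$ on which $|z_0|\le h+Q$.

Consider a cell of this chain, and recall that $u_i^*=2h+O(1)$. Suppose $m\in Z(\sigma)$. Then $\sum_{i=1}^{m-1}z_i\ge h-O(1)$ on the cell, so some $z_i$ with $i\ge1$ is positive throughout it. For this index $i\notin Z(\sigma)$, so $\gamma_i=\theta\ge\gamma_m$. But $\langle\phi_i\rangle>0$, which contradicts (5.3).

Thus $m\notin Z(\sigma)$ and $\gamma_m=\theta$. For each $i=1,\dots,m-1$, equation (5.3) now gives $\langle\phi_i\rangle\ge0$, and hence $\langle z_i\rangle\ge-h$. It follows that $i\notin Z(\sigma)$, and so $\langle\phi_i\rangle=0$. Lemma 5.1 with $n=m-1$ and $\ell=h$ gives length $\Omega(N^m)$. ∎

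### 5.2 A Random Right Hand Side

The preceding example depends on widely separated scales, which a perturbation of $b$ destroys. We replace it by a function with one sharp ridge, tilted against the grid. The small distance from a grid point to the ridge determines the residues of its coordinates. Ripples along the ridge convert these residues into displacements of order $\sqrt{N\rho}$.

*Proof of the lower bounds in theorems 2.2, 2.3 and 2.1(ii):* We proceed in five steps.

STEP 1: *The ridge.* Put

$$y=z_{m-1}+\sum_{i=0}^{m-2}\Big(B^{i+1}+\frac M{p_i}\Big)z_i+\frac1{2P}.$$

From now on we use $(z_0,\dots,z_{m-2},y)$ as coordinates. At a grid point, $k=Py-\frac12$ is an integer, and

$$k\equiv\frac{MP}{p_i}z_i\pmod{p_i},\qquad k\equiv P\Big(z_{m-1}+\sum_{i=0}^{m-2}B^{i+1}z_i\Big)\pmod M.$$

These congruences have three consequences.

(a) The value of $y$ at a grid point determines $z_i$ modulo $p_i$.

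(b) At every point of a cell of level $\nu$, $M$ divides $k$.

(c) In a cell of level $0$, $M$ divides $k$ at no more than one point.

For (c), observe that the $z$ coordinates of two distinct points of the cell differ by at most $B-1$. The expression in parentheses therefore changes by a nonzero integer of absolute value less than $B^m\le M$. Since $P$ is odd, $k$ changes modulo $M$.

Let the constant $W$ bound the variation of $y$ on cells of level at most $\nu$. Choose smooth functions $A_0,\dots,A_{m-2}$ of $y$, independent of $N$, with compact support, which are constant near each number $(k+\frac12)/P$ with $k$ integer. By (a), we can require that at grid points with $|y|\le W$,

$$A_0(y)=\begin{cases}0&\text{if } M\mid k,\\1&\text{otherwise,}\end{cases}\qquad A_i(y)=\chi_{i-1}(z_{i-1})\quad(1\le i\le m-2).\tag{5.4}$$

STEP 2: *The problem.* Let $\psi$ be a smooth function of period $4$ with $\psi(w)=w$ on $[-1,1]$. Put

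$$\Psi(w,y)=\tfrac12\sum_{i=0}^{m-2}w_i^2+\sqrt{1+y^2}+\xi\sum_{i=0}^{m-2}A_i(y)\psi(w_i).$$

The last sum has bounded Hessian and vanishes outside a bounded range of $y$. On that range, the Hessian of the other terms is uniformly positive definite. Fix a constant $\xi>0$ so small that $\Psi$ is convex and $\xi|\psi'|\le1/4$.

Let $\eta\le1/2$ be a positive constant to be chosen in step 3. Put $\tau=\max\{1,\eta^2\rho\}$ and $r=\sqrt{N\tau}$. Since $\rho\le N$, we have $\tau\le\eta^2N$ for large $N$. Define the problem by (5.1) with

$$\Phi=\tau\,\Psi(z_0/r,\dots,z_{m-2}/r,\ y).$$

On $S_N$ we have $\partial\Phi/\partial z_i=O(1)$ and $\partial\Phi/\partial y=O(\tau)$. The spread is therefore at most $C_0\tau$, with $C_0\ge1$ independent of $\eta$.

Draw $b$ from $[-\frac12,\frac12]^m$. Write $bu=\sum_ic_iz_i+c_yy+\text{constant}$, and put $\zeta_i=-Nc_i$. Call $b$ *good* if $\|c\|\le\eta$ and every $\zeta_i/r$ is within $1/2$ of a multiple of $4$. The vector $c$ is a fixed invertible linear image of $b$. The numbers within $1/2$ of a multiple of $4$ fill at least one seventh of any interval centered at zero. For small fixed $\eta$, it follows that $b$ is good with probability $\Omega(1)$. Assume from now on that $b$ is good.

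STEP 3: *The relevant cells are interior.* In this step the implied constants are independent of $\eta$ and of the constant $\beta$ introduced below. Up to an additive constant,

$$\Phi(u)+bu=\sum_{i=0}^{m-2}\frac{(z_i-\zeta_i)^2}{2N}+\big(\tau|y|+c_yy\big)+O(\tau),\tag{5.5}$$

and $\tau|y|+c_yy\ge|y|/2$.

Consider a terminal cell of level at most $\nu$. Lemma 3.1(ii), applied at that level, gives a grid point $\bar u$ within $O(1)$ of the cell which is $O(\tau)$-optimal in $S_N$. Comparing $\bar u$ with $u^*$ in (5.5) shows that its coordinates $z_i$ and $y$ are $O(\eta N)$. For large $N$, the cell lies within $O(\eta N)$ of $u^*$.

Next consider an admissible cell of level $0$ on which $|z_0|\le\beta N+Q$. Compare its point $\bar u$ with the point having the same $z_0$ and $z_1=\dots=z_{m-2}=y=0$. For small $\beta$ this point is in $S_N$, and hence in the slice of $\bar u$. The terms in $z_0$ cancel, and (5.5) shows that the cell lies within $O((\beta+\eta)N)$ of $u^*$.

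Choose first $\beta$ and then $\eta$ so small that all these cells are interior, and that the terminal ones satisfy $|z_0|\le\beta N/2$. We also require $\eta\le s_*/2$, where $s_*$ is the value of $y/\sqrt{1+y^2}$ at $y=1/(2P)$.

STEP 4: *The equations on these cells.* An interior admissible cell has $\gamma=\theta e$. So the average derivative of $\Phi+bu$ vanishes in every direction which preserves $z_0$. For an interior terminal cell it vanishes in all directions.

Since $A_i'=0$ at grid points, the derivative in $y$ gives

$$\big\langle y/\sqrt{1+y^2}\big\rangle=-c_y/\tau .$$

The right side has absolute value at most $s_*/2$. Each number being averaged has absolute value between $s_*$ and $1$. Therefore the points with $y>0$ carry weight at least $s_*/4$, and so do the points with $y<0$. In particular $|y|\le W$ on the cell, and (5.4) applies.

The derivative in $z_i$ gives

$$\big\langle z_i/r+\xi A_i(y)\psi'(z_i/r)\big\rangle=\zeta_i/r .$$

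Hence $|z_i-\zeta_i|/r\le1/4+Q/r\le1/2$ throughout the cell. Because $b$ is good, $\psi'(z_i/r)=1$ there. We obtain

$$\langle z_i+\xi rA_i(y)\rangle=\zeta_i\tag{5.6}$$

for $i=1,\dots,m-2$, and also for $i=0$ if the cell is terminal. By (5.4), the equations (5.2) hold with $n=m-2$ and $h=\xi r$.

STEP 5: *The lengths.* A Scarf path starts with $z_0<-\beta N$ and ends with $z_0\ge-\beta N/2$. It contains a chain of $0$-span at least $\beta N/2$ on which $|z_0|\le\beta N+Q$. By lemma 5.1, its length is $\Omega(Nr^{m-2})$.

In a refinement path, consider the chain from the last cell of level $\nu$ to the end. All its cells are terminal and have level at most $\nu$. On its first cell $\langle A_0\rangle=0$ by (b). On its last cell, (c) shows that $A_0$ vanishes at no more than one point. That point lies on one side of $y=0$, so $\langle A_0\rangle\ge s_*/4$. By (5.6) with $i=0$, the chain has $0$-span at least $\xi rs_*/4$. Lemma 5.1 gives length $\Omega(r^{m-1})$.

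Finally, divide $f$ and $g$ by $C_0$, so that the spread is at most $\tau\le\rho$. The paths for the right hand side $b/C_0$ are the former paths for $b$. Thus the conclusions still hold on a subset of the unit cube of measure $\Omega(1)$. Since $r=\Omega(\sqrt{N\rho})$, the lower bounds of theorems 2.2 and 2.3 follow. Taking $\rho=N$ and a right hand side in this subset but outside the finite set $g(X)$ gives the lower bound of theorem 2.1(ii). ∎

The examples use a set $X$ which grows with the grid, and we have made no attempt to control the dependence of the constants on $m$. We do not know whether the duals of structured problems, such as the traveling salesman and scheduling problems of [7], can produce paths of comparable length. For Scarf's algorithm, it also remains open whether the logarithmic factor in theorem 2.2 is needed, and what power of $\rho$ between $1/2$ and $3/4$ is correct when $m=3$.
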